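\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\def\A{\mathbb{A}}
\def\G{\mathbb{G}}
\def\P{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\title{Sharp asymptotics for the expected trace norm of random band circulants and the graph energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute correction terms to Koshkin's limit for the expected normalized trace norm of random symmetric circulants of size $n$ and band width $b\to\infty$. They are uniform in $n>2b$ and require only a finite positive variance of the entries. For a non-zero mean and a finite third moment we find the exact order of convergence, which confirms the conjectured optimality of $\ln b/\sqrt b$ as a uniform rate. For a finite sixth moment we give an explicit formula with remainder $O(b^{-2})$, lattice distributions included, and show that no formula depending only on moments does better when $n\asymp b$. As an application, we find the expected energy of a random circulant graph with fixed edge probability and an odd number $n$ of vertices up to an additive error $O(n^{-1/2})$.
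\end{abstract}

\section{Introduction}\label{S0}

Gutman's energy of a graph is the sum of the absolute values of its adjacency eigenvalues, that is, the trace norm of its adjacency matrix. Nikiforov \cite{Nik} derived its typical value for large random graphs from the semicircle law. Random symmetric circulants have a Gaussian limit spectral distribution instead, both without a band restriction \cite{BM} and with one \cite{Karg}. Blackburn and Shparlinski \cite{BSh} bounded the average energy of circulant graphs of a given degree.

Koshkin \cite{Kosh} studied the trace norm of $n\times n$ symmetric circulants generated by $b$ independent identically distributed entries with mean $a$ and variance $\s^2$. Assuming a finite third moment, he proved that its expectation, divided by $n\sqrt b$, equals
\begin{equation}\label{Kosh}
\frac{2\s}{\sqrt\pi}+O\Big(\frac{\ln b}{\sqrt b}\Big)
\end{equation}
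uniformly in $n>2b$. He expected this rate to be optimal, and left the question open. We know of no later improvement for this ensemble. The closest related problem concerns the $L^p$ norms of polynomials with $b$ random $\pm1$ coefficients on the unit circle. There Borwein and Lockhart \cite{BL} found the limit of the normalized mean, and Chen, Fang and Zhang \cite[(1.13)]{CFZ} recently gave the error bound $O(1/b)$.

In this paper we compute the error in \eqref{Kosh}. It has three sources: the mean of the entries, their tails, and the unequal variances of the eigenvalues. The resulting expansion needs no third moment, and it identifies the laws of finite variance for which \eqref{Kosh} holds. With three moments and $a\ne0$ it gives the exact rate, and the coefficient of $\ln b/\sqrt b$ turns out to depend on rational approximations to $(2b+1)/n$. With four moments and $a=0$ it gives the coefficient of $1/b$. With six moments we reduce the remainder to $O(b^{-2})$ for every mean. The constants in our remainders depend on the law of the entries and, unlike Koshkin's, are not made numerically explicit.

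Several ideas come from earlier work. Estimating absolute moments through characteristic functions is the method of von Bahr \cite{vB}, and isolating a leading error term under a variance assumption alone follows Hall \cite{Hall}. The use of the Dirichlet kernel and of total variation bounds for Riemann sums is from \cite{Kosh}. The main obstacle is that graph entries have a lattice distribution, so Cram\'er's condition fails, and moments of lattice sums are known to contain extra terms \cite{HallL}. Klartag and Sodin \cite{KS} showed that generic weights suppress lattice effects. For trigonometric weights, characteristic functions have been bounded away from exceptional angles by finite difference arguments, see \cite{KSch,CN,DNN}. We cannot discard the exceptional angles, because each eigenvalue carries weight $1/n$. We therefore let the exceptional set depend on the frequency and estimate its contribution too, which produces a bound of the optimal order.

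Section \ref{S1} states the results, and Section \ref{S2} specializes them to graphs. Section \ref{S3} reduces Theorem \ref{Main} to three lemmas, which are proved in Sections \ref{S4}--\ref{S6}. Theorem \ref{Rate} is proved in Section \ref{S7}, and Theorem \ref{Six} in Section \ref{S8}. Section \ref{S9} discusses Toeplitz matrices and remaining questions.

\section{Preliminaries and main results}\label{S1}

\begin{definition}
Let $\xi,\xi_1,\xi_2,\dots$ be independent identically distributed real random variables with mean $a$ and variance $\s^2\in(0,\infty)$. For $n>2b$ let $\A_{n,b}$ be the $n\times n$ circulant with first row $(0,\xi_1,\dots,\xi_b,0,\dots,0,\xi_b,\dots,\xi_1)$. Its {\sl energy} is $\E(\A_{n,b}):={\rm tr}|\A_{n,b}|$, and we put
$$
e_{n,b}:=\frac1{n\sqrt b}\,\EE\E(\A_{n,b}).
$$
\end{definition}
\noindent The eigenvalues of $\A_{n,b}$ are $\lambda(r/n)$, $1\le r\le n$, where
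$$
\lambda(t):=\sum_{k=1}^b\xi_kc_k(t),\qquad c_k(t):=2\cos2\pi kt.
$$
Writing $\av f:=\frac1n\sum_{r=1}^nf(r/n)$, we have $e_{n,b}=b^{-1/2}\av{\EE|\lambda|}$.

The law of $\xi$ is fixed throughout. Asymptotic statements refer to $b\to\infty$ and are uniform in $n>2b$ unless $n$ is specified. Constants implied by $O$, $\lesssim$ and $\asymp$, and the threshold for $b$ to be large, depend only on the law. We write $\|x\|$ for the distance from $x$ to $\Z$, and $\sinc x:=\frac{\sin\pi x}{\pi x}$. The parameters are
\begin{gather*}
m:=2b+1,\qquad\alpha:=\frac mn,\qquad\beta:=\gcd(2,n)\,\alpha,\qquad R:=\frac{|a|\,n}{\s\sqrt{2b}},\\
\eta:=\frac{\xi-a}\s,\qquad\delta_b:=\EE\min\Big(\eta^2,\frac{\eta^4}b\Big).
\end{gather*}
Clearly $\delta_b\gtrsim1/b$. By dominated convergence $\delta_b\to0$, and $\delta_b=o(b^{-1/2})$ if $\EE|\xi|^3<\infty$. If $\EE\xi^4<\infty$ then $\delta_b\asymp1/b$, and we set $\kappa:=\EE\eta^4-3$.

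Let $Z$ be a standard Gaussian variable with density $\varphi$, and let
$$
h(x):=\EE|x+Z|-\EE|Z|,\qquad H(x):=\frac{x^2}{\sqrt{2\pi}}-h(x),\qquad w(x):=1+\frac x2-\sqrt{1+x}.
$$
The function $h$ is even and $h''=2\varphi$. Hence $0\le h(x)\le\min(|x|,x^2)$ and $|h'(x)|\le\min(1,|x|)$, and $x-h(x)$ increases from $0$ to $\sqrt{2/\pi}$ on $[0,\infty)$. Also $H(x)\asymp\min(x^2,x^4)$ and $H(x)=\frac{x^4}{12\sqrt{2\pi}}+O(x^6)$.

\begin{definition}
The {\sl mean}, {\sl variance} and {\sl tail corrections} are, respectively,
\begin{gather*}
\Psi(\alpha,R):=\frac1R\sum_{r\in\Z}h\big(R\alpha\sinc(\alpha r)\big),\qquad
V(\beta):=\beta\sum_{r\in\Z}w\big(\sinc(\beta r)\big),\\
T_b:=\sqrt2\,b\int_0^1\EE H\Big(\sqrt{2/b}\;\eta\cos2\pi x\Big)\,dx.
\end{gather*}
\end{definition}
\noindent The function $V$ is bounded on $(0,2]$ because $0\le w(\sinc x)\lesssim\min(1,x^{-2})$. The properties of $H$ give $T_b\asymp\delta_b$.

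\begin{theorem}\label{Main}
Let $\xi$ have any distribution with finite positive variance. If $a\ne0$ then
\begin{equation}\label{MainA}
e_{n,b}=\frac{2\s}{\sqrt\pi}+\frac{|a|}{\sqrt b}\,\Psi(\alpha,R)-\s T_b+O\Big(\frac1b+\delta_b^2\Big).
\end{equation}
If $a=0$ then
\begin{equation}\label{Main0}
e_{n,b}=\frac{2\s}{\sqrt\pi}-\s T_b+\frac{\s}{\sqrt\pi\,b}\Big(\frac38-V(\beta)\Big)+O(\delta_b^2).
\end{equation}
\end{theorem}
\noindent If $\EE\xi^4<\infty$ then $bT_b\to\EE\eta^4/(8\sqrt\pi)$ by dominated convergence, and the difference is $O(1/b)$ if $\EE\xi^6<\infty$. So for centered entries with four moments
\begin{equation}\label{Centered}
e_{n,b}=\frac{2\s}{\sqrt\pi}-\frac{\s}{\sqrt\pi\,b}\Big(V(\beta)+\frac\kappa8\Big)+o\Big(\frac1b\Big),
\end{equation}
and with six moments the remainder is $O(b^{-2})$. Evaluating $\Psi$ settles the optimality of \eqref{Kosh}.

\begin{theorem}\label{Rate}
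Let $\xi$ have finite positive variance.

{\rm(i)} If $a\neq0$ and $\EE|\xi|^3<\infty$, then
\begin{equation}\label{Arith}
e_{n,b}-\frac{2\s}{\sqrt\pi}=\frac{8|a|}{\pi^2\sqrt b}\sum_{j=1}^\infty\frac{\ln(1+R\|j\alpha\|)}{4j^2-1}+O\Big(\frac1{\sqrt b}\Big).
\end{equation}
Moreover, for large $b$ this difference is positive, and
\begin{equation}\label{Order}
e_{n,b}-\frac{2\s}{\sqrt\pi}\asymp\frac1{\sqrt b}\,\ln\Big(2+\frac{\min(b,n-2b)}{\sqrt b}\Big).
\end{equation}

{\rm(ii)} If $a\ne0$ then
\begin{equation}\label{Narrow}
e_{n,b}=\frac{2\s}{\sqrt\pi}+\frac{2|a|}{\pi^2\sqrt b}\Big(\ln\frac{a^2b}{\s^2}+C_0\Big)+O\Big(\delta_b+\frac{\sqrt b\,\ln b}n\Big),
\end{equation}
where $C_0:=6\ln2+3\gamma-4+4\sum_{j\ge1}\frac{\ln j}{4j^2-1}\approx2.846$ and $\gamma$ is the Euler constant.

{\rm(iii)} For any $a$ and any sequence $n=n(b)>2b$, the estimate \eqref{Kosh} for $e_{n,b}$ holds if and only if $\P\{|\xi|>x\}=O(x^{-3}\ln x)$ as $x\to\infty$.
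\end{theorem}
\noindent Under the assumptions of (i), the error thus has exact order $\ln b/\sqrt b$ when $n-2b\ge b^{1/2+\eps}$ for a fixed $\eps>0$. The logarithm disappears when $n-2b=O(\sqrt b)$.

To go further for non-centered entries we use the cumulants of the eigenvalues. Put
$$
D(t):=\frac{\sin\pi mt}{\sin\pi t},\qquad\Delta_j(t):=\sum_{k=1}^bc_k(jt)=D(jt)-1,
$$
so that $D$ is the Dirichlet kernel of period $1$. If $\kappa_j$ denotes the $j$-th cumulant of $\xi$, then the $j$-th cumulant of $\lambda(t)$ is $K_j=\kappa_j\sum_kc_k^j$. Explicitly,
$$
K_1=a\Delta_1,\quad K_2=\s^2(2b+\Delta_2),\quad K_3=\kappa_3(3\Delta_1+\Delta_3),\quad K_4=\kappa_4(6b+4\Delta_2+\Delta_4).
$$

\begin{theorem}\label{Six}
{\rm(i)} If $\s>0$ and $\EE\xi^6<\infty$, then with $z:=K_1/\sqrt{K_2}$
\begin{equation}\label{SixEq}
e_{n,b}=\frac1{\sqrt b}\av{\sqrt{K_2}\Big(\sqrt{\tfrac2\pi}+h(z)\Big)-\frac{K_3}{3K_2}\,z\varphi(z)+\frac{K_4}{12K_2^{3/2}}(z^2-1)\varphi(z)}+O\Big(\frac1{b^2}\Big).
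\end{equation}

{\rm(ii)} There are two laws, with all moments finite and equal, whose values of $e_{n,b}$ differ by at least $c/(nb)$ for some $c>0$, all large $b$ and all $n>2b$. So for $n\asymp b$ no expression in $n$, $b$ and the moments of $\xi$ approximates $e_{n,b}$ to within $o(b^{-2})$ for every law with all moments finite.
\end{theorem}

\noindent For the widest possible band the sum in \eqref{SixEq} can be evaluated to full accuracy.

\begin{corollary}\label{Full}
Let $a\ne0$, $\s>0$, $\EE\xi^6<\infty$ and $d:=n-2b\in\{1,2\}$. Then, with $\omega_1:=2$ and $\omega_2:=4-\sqrt2$,
$$
\EE\E(\A_{n,b})=\s\sqrt{\frac2\pi}\left(n^{3/2}+\Big(\frac{d\,a^2}{2\s^2}-\frac\kappa8-\omega_d\Big)\sqrt n\right)+|a|(n-d)+O\Big(\frac1{\sqrt n}\Big).
$$
\end{corollary}

\section{Comparison of random graph energies}\label{S2}

Fix $p\in(0,1)$. The random circulant graph $\G_{n,b}(p)$ has vertex set $\Z/n\Z$. Each $k\in\{1,\dots,b\}$ is independently selected as a jump size with probability $p$, and vertices differing by a selected jump size are joined. Its adjacency matrix is $\A_{n,b}$ with Bernoulli entries, so $a=p$, $\s^2=p(1-p)$ and $\kappa=\frac1{p(1-p)}-6$.

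The leading term of $e_{n,b}$ is the same for all ratios $b/n$, but the next term distinguishes between them. By \eqref{Arith},
\begin{equation}\label{Cot}
\frac{\sqrt b}{\ln b}\Big(e_{n,b}-\frac{2\s}{\sqrt\pi}\Big)\longrightarrow
\begin{cases}
\dfrac{2p}{\pi^2},&\text{if $\alpha$ tends to $0$ or to an irrational number},\\[2ex]
\dfrac p{\pi q}\cot\dfrac\pi{2q},&\text{if }\alpha=\dfrac lq+O(b^{-1/2}),
\end{cases}
\end{equation}
where $l/q\in(0,1]$ is a fixed reduced fraction. Indeed, $R\alpha\asymp\sqrt b$, so $\ln(1+R\|j\alpha\|)/\ln b\lesssim1+\ln j$. For fixed $j$ this ratio tends to $\frac12$, except that in the second case it tends to $0$ when $q\mid j$. Now use dominated convergence and $\sum_{j\ge1}\frac1{4q^2j^2-1}=\frac12-\frac\pi{4q}\cot\frac\pi{2q}$. For example, the limit is $\frac p{2\pi}$ for $n=4b$ and $\frac p{\sqrt3\,\pi}$ for $n=3b$. Rational ratios always give a smaller coefficient than narrow bands do.

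For narrow bands \eqref{Narrow} supplies one more term. If $p=\frac12$ and $n\ge b^{3/2}\ln b$, then
$$
\EE\E\big(\G_{n,b}(\tfrac12)\big)=n\left(\sqrt{\frac b\pi}+\frac{\ln b+C_0}{\pi^2}+O\Big(\frac1{\sqrt b}\Big)\right).
$$
At the other extreme let $n=2b+1$. Then $\G_{n,b}(\frac12)$ is uniformly distributed over all $2^b$ circulant graphs on $\Z/n\Z$. By Corollary \ref{Full} their average energy is
\begin{equation}\label{AllCirc}
\frac{n^{3/2}}{\sqrt{2\pi}}+\frac{n-1}2-\frac{5\sqrt n}{4\sqrt{2\pi}}+O\Big(\frac1{\sqrt n}\Big).
\end{equation}
In comparison, \eqref{Kosh} gives the first term with an error $O(n\ln n)$. For $n=5$ and $n=7$ the explicit terms of \eqref{AllCirc} give $5.345$ and $9.069$, while the true averages are $5.236$ and $9.073$, to three decimals.

\section{Outline of proof}\label{S3}

All the statements are invariant under rescaling of $\xi$, so we assume $\s=1$ in the proofs. Then $\lambda$ has mean $a\Delta_1$ and variance
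$$
v:=\sum_{k=1}^bc_k^2=2b+\Delta_2.
$$
Lemma \ref{Dir} below shows that $v\ge b/2$. Let $g(\mu,v):=\EE|\mu+\sqrt v\,Z|$. The value of $e_{n,b}$ for Gaussian entries is $G_{n,b}:=b^{-1/2}\av{g(a\Delta_1,v)}$, and the first step is to evaluate it.

\begin{lemma}\label{Gauss}
If $a\ne0$ then $G_{n,b}=\frac2{\sqrt\pi}+\frac{|a|}{\sqrt b}\Psi(\alpha,R)+O(b^{-1})$. If $a=0$ then $G_{n,b}=\frac2{\sqrt\pi}-\frac{V(\beta)}{\sqrt\pi\,b}+O(b^{-2})$.
\end{lemma}

To compare $e_{n,b}$ with $G_{n,b}$ we use the identity
\begin{equation}\label{Abs}
\EE|X|=\frac2\pi\int_0^\infty\big(1-\re\EE e^{iuX}\big)\frac{du}{u^2}.
\end{equation}
Let $\psi(y):=\EE e^{iy\eta}$, so that $\EE e^{iu\lambda}=e^{iua\Delta_1}\prod_k\psi(uc_k)$. The following estimate for high frequencies $u$ takes the place of Cram\'er's condition.

\begin{lemma}\label{High}
For every fixed $u_0>0$,
$$
\int_{u_0}^\infty\av{\prod_{k=1}^b|\psi(uc_k)|}\frac{du}{u^2}=O(b^{-3/2}).
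$$
\end{lemma}

For low frequencies put $\ell(y):=\log\psi(y)+y^2/2$. Fix $u_0\in(0,\frac12]$ so that $|\psi(y)-1|\le\frac12$ and $|\ell(y)|\le y^2/4$ for $|y|\le2u_0$. For $0<u\le u_0$ we have
$$
\EE e^{iu\lambda}=\Gamma e^\Lambda,\qquad\Gamma:=e^{iua\Delta_1-u^2v/2},\qquad\Lambda:=\sum_{k=1}^b\ell(uc_k).
$$
Since $|\Gamma|\le e^{-bu^2/4}$ for all $u$, identity \eqref{Abs} and Lemma \ref{High} give
\begin{equation}\label{Split}
e_{n,b}=G_{n,b}-J\big[\av{\Gamma(e^\Lambda-1)}\big]+O(b^{-2}),\qquad
J[F]:=\frac2{\pi\sqrt b}\int_0^{u_0}\re F(u)\,\frac{du}{u^2}.
\end{equation}

\begin{lemma}\label{Low}
{\rm(i)} $J\big[\av{\Gamma(e^\Lambda-1-\Lambda)}\big]=O(\delta_b^2)$.

{\rm(ii)} $J[\av{\Gamma\Lambda}]=T_b-\frac3{8\sqrt\pi\,b}+O(b^{-1}+\delta_b^2)$. If $a=0$ the remainder is $O(\delta_b^2)$.
\end{lemma}

\noindent Substituting Lemmas \ref{Gauss} and \ref{Low} into \eqref{Split}, and recalling that $b^{-2}\lesssim\delta_b^2$, proves Theorem \ref{Main}.

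\section{Dirichlet kernel}\label{S4}

This section contains the averages of $D$ that we need and the proof of Lemma \ref{Gauss}. We use the bound $|D(t)|\le\min\big(m,\frac1{2\|t\|}\big)$. We also use that, for non-negative non-increasing $F$,
\begin{equation}\label{Mono}
\frac1N\sum_{r=1}^NF(\|r/N\|)\le\frac{F(0)}N+2\int_0^{1/2}F(t)\,dt.
\end{equation}

\begin{lemma}\label{Dir}
Let $b\ge16$, $j\geq1$ and $M:=\{t:\|t\|\le b^{-1/2}\}$.

{\rm(i)} $b/2\le v(t)\le4b$ for all real $t$.

{\rm(ii)} $\av{\Delta_1}=\av{\Delta_2}=0$, \ $0\le\av{\Delta_j}\le j$, \ $\av{\Delta_j^2}\le2bj$, \ and $\av{|\Delta_j|}\lesssim j+\ln b$.

{\rm(iii)} $\av{\one_M}\lesssim b^{-1/2}$, \ $\av{(D^2+|D\Delta_2|)\one_{M^c}}\lesssim\sqrt b$, \ and $\av{\Delta_j\one_{M^c}}=O(1)$ for $j=1,2$.
\end{lemma}
\begin{proof}
(i) We have $D\ge0$ for $\|t\|\le1/m$ and $|D|\le m/2$ elsewhere. So $-b-\frac32\le\Delta_2\le2b$.

(ii) Let $d=\gcd(j,n)$. The average $\av{\Delta_j}$ counts the $k\in\{\pm1,\dots,\pm b\}$ with $n\mid jk$. There are at most $2bd/n\le j$ of them, and none if $j\le2$. Similarly $\av{\Delta_j^2}$ counts the pairs with $n\mid j(k-k')$, and each $k$ admits at most $d$ values of $k'$. Finally, \eqref{Mono} with $N=n/d$ gives $\av{|\Delta_j+1|}\le j+1+\ln m$.

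(iii) The first bound follows from \eqref{Mono}. For the second, use $D^2+|D\Delta_2|\lesssim\|t\|^{-2}$ when $\|t\|\le\frac14$, and use $|D|\le2$ together with (ii) elsewhere. For $|t|\le\frac14$ and $j\le2$ we have $\Delta_j(t)=m\sinc(mjt)+O(1)$, so
$$
\av{\Delta_j\one_M}=\alpha+\frac2{\pi j}\sum_{1\le r\le n/\sqrt b}\frac{\sin\pi j\alpha r}r+O(1).
$$
This is $O(1)$ because the partial sums of $\sum_r\frac{\sin rx}r$ are uniformly bounded. Since $\av{\Delta_j}=0$, the same bound holds on $M^c$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Gauss}}]
Let $a\ne0$, $s:=\sqrt{2b}$ and $y:=aD/s$. We have
$$
g(\mu,v)=\sqrt v\,\big(\sqrt{2/\pi}+h(\mu/\sqrt v)\big),\qquad\partial_vg=\tfrac12\partial_\mu^2g=v^{-1/2}\varphi(\mu/\sqrt v).
$$
Hence $\partial_\mu^2g$, $\partial_\mu\partial_vg$ and $\partial_v^2g$ are $O(v^{-1/2})$, $O(v^{-1})$ and $O(v^{-3/2})$, respectively. Taylor's formula at $(aD,2b)$ gives
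$$
g(a\Delta_1,v)=2\sqrt{b/\pi}+sh(y)+\Big[\frac{\Delta_2\,\varphi(y)}s-ah'(y)\Big]+O\big(b^{-1/2}+b^{-3/2}\Delta_2^2\big).
$$
The remainder has average $O(b^{-1/2})$. On $M$ the identity $D(2t)=D(t)\frac{\cos\pi mt}{\cos\pi t}$ gives $|\Delta_2|\lesssim1+s|y|$, so the square bracket is $O(1)$ there. On $M^c$ we use $h'(y)=2\varphi(0)y+O(y^2)$ and $\varphi(y)=\varphi(0)+O(|y|)$ to write the bracket as
$$
\frac{\varphi(0)}s\,(\Delta_2-2a^2D)+O\Big(\frac{D^2+|D\Delta_2|}b\Big).
$$
By Lemma \ref{Dir}(iii) the bracket has average $O(b^{-1/2})$.

It remains to compare $\av{sh(y)}$ with
$$
|a|\,\Psi(\alpha,R)=\frac sn\sum_{r\in\Z}h\Big(\frac{am}s\sinc\frac{mr}n\Big).
$$
For $|t|\le\frac12$ the numbers $D(t)$ and $m\sinc(mt)$ are $O(1/|t|)$ and differ by $O(|t|)$. As $|h'(x)|\le|x|$, replacing one by the other changes $sh(y)$ by $O(1/s)$. The terms with $|r|\ge n/2$ contribute $\lesssim\frac sn\sum_{r\ge n/2}\frac{n^2}{s^2r^2}\lesssim1/s$. This proves the first claim.

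Now let $a=0$. Since $\av{\Delta_2}=0$,
$$
G_{n,b}=\frac2{\sqrt\pi}\av{\sqrt{1+\Delta_2/2b}}=\frac2{\sqrt\pi}\big(1-\av{w(\Delta_2/2b)}\big).
$$
Put $N:=n/\gcd(2,n)$. The doubled angle is uniformly distributed modulo $1$ over the points $t=r/N$, $-N/2<r\le N/2$, and from here on we average over these points. With $x:=D(t)/m$ the argument of $w$ is $x+\frac{x-1}{2b}$. All arguments of $w$ below lie in $[-\frac34,1]$, where $w$ is smooth and $w'(x)=x/4+O(x^2)$. Therefore
$$
w\Big(x+\frac{x-1}{2b}\Big)=w(x)-\frac x{8b}+O\Big(\frac{x^2}b+\frac1{b^2}\Big).
$$
By Lemma \ref{Dir}(ii) both $x$ and $x^2$ have average $O(1/b)$. So we may keep only $w(x)$, at the cost of $O(b^{-2})$.

Let $x_l:=\sinc(m(t+l))$ for $l\in\Z$. The partial fraction expansion of $\sin^{-2}\pi t$ gives $x^2=\sum_lx_l^2$. Moreover $|x-x_0|\lesssim1/b$, $\sum_{l\ne0}|x_l|^3\lesssim b^{-3}$, and the derivative of $w(x)-x^2/8$ is $O(x^2)$. Consequently
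$$
w(x)=\sum_{l\in\Z}w(x_l)+O\big(b^{-1}\min(1,(bt)^{-2})\big).
$$
By \eqref{Mono} the error has average $O(b^{-2})$. The sum has average $V(\beta)/m=V(\beta)/(2b)+O(b^{-2})$, which proves the second claim.
\end{proof}

\section{High frequencies}\label{S5}

The weights $\cos2\pi kt$ are eigenvectors of the symmetric difference operators in $k$. This lets us trade a large frequency for one of order one, unless $t$ is close to a fraction with a small denominator. The initial symmetrization is the standard one from Littlewood--Offord theory \cite{Hal}.

\begin{proof}[Proof of {\rm\bf Lemma \ref{High}}]
Put $Q(x,t):=\sum_{k=1}^b\|x\cos2\pi kt\|^2$. Let $Y:=|\eta-\eta'|$, where $\eta'$ is an independent copy of $\eta$. Choose $0<y_0<y_1$ with $\theta:=\P\{y_0\le Y\le y_1\}>0$. From $|\psi|\le e^{-(1-|\psi|^2)/2}$, the bound $1-\cos2\pi x\ge8\|x\|^2$ and Jensen's inequality,
$$
\prod_k|\psi(uc_k)|\le e^{-4\EE Q(uY/\pi,t)}\le\EE\big[e^{-4\theta Q(uY/\pi,t)}\,\big|\,y_0\le Y\le y_1\big].
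$$
After the substitution $x=uY/\pi$ it suffices to prove that, for fixed $x_0,c>0$,
\begin{equation}\label{QInt}
\int_{x_0}^\infty\av{e^{-cQ(x,\cdot)}}\frac{dx}{x^2}\lesssim b^{-3/2}.
\end{equation}

{\sl Step 1: all angles.} For $|x|\le\frac12$ Lemma \ref{Dir}(i) gives $Q(x,t)=x^2v/4\ge bx^2/8$. In particular, the range $x_0\le x\le\frac12$ contributes an exponentially small amount. Let $I$ be any closed interval of length $\frac12$, and let $x_*$ minimize $Q(\cdot,t)$ on $I$. For $x\in I$,
$$
\tfrac b8(x-x_*)^2\le Q(x-x_*,t)\le2Q(x,t)+2Q(x_*,t)\le4Q(x,t).
$$
Hence, uniformly in $t$ and $I$,
\begin{equation}\label{Unit}
\int_Ie^{-cQ(x,t)}\,dx\lesssim b^{-1/2}.
\end{equation}

{\sl Step 2: good angles.} Fix $X\in\{\frac12,1,2,4,\dots\}$ and put $\eps:=\frac1{2\pi}(4X)^{-1/4}<\frac14$. Call $t$ {\sl good} if $\eps/2\le\|lt\|\le\eps$ for some integer $1\le l\le b/4$, and {\sl bad} otherwise. For a good $t$ let $\tau:=(2\sin\pi lt)^4$. Then $(2\eps)^4\le\tau\le(2\pi\eps)^4$, so
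$$
\frac1{4\pi^4}\le\tau x\le\frac12\qquad\text{for }X\le x\le2X.
$$
The fourth difference with step $l$ satisfies
$$
\tau\cos2\pi kt=\sum_{j=-2}^2(-1)^j\binom4{j+2}\cos2\pi(k+jl)t.
$$
The coefficients are integers whose absolute values add up to $16$, and $|k+jl|\le b$ for $1\le k\le b/2$. Multiply by $x$, and apply the triangle inequality for $\|\cdot\|$ and then Minkowski's inequality. This gives
$$
(\tau x)^2\sum_{1\le k\le b/2}\cos^22\pi kt\le16^2\sum_{|k|\le b}\|x\cos2\pi kt\|^2\le16^2\Big(2Q(x,t)+\frac14\Big).
$$
The left side is $\gtrsim b$, by Lemma \ref{Dir}(i) with $\lfloor b/2\rfloor$ in place of $b$. Thus $Q(x,t)\ge c_1b$ for good $t$, $x\in[X,2X]$ and $b\ge b_1$, where $c_1,b_1>0$ are absolute constants.

{\sl Step 3: bad angles.} We claim that the proportion of bad points among the $r/n$ is $O(\eps^{-2}/b)$. This is trivial if $1/\eps>b/4$, so assume the opposite. By Dirichlet's approximation theorem there is an integer $1\le q\le1/\eps$ with $\|qt\|\le\eps$. Let $L:=\lfloor b/(4q)\rfloor\ge b/(8q)$. Suppose that $L\|qt\|\ge\eps/2$, and let $j\le L$ be the least positive integer with $j\|qt\|\ge\eps/2$. Then $j\|qt\|\le\eps$, and $t$ is good with $l=jq$.

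A bad $t$ therefore satisfies $\|qt\|<4q\eps/b$, so it lies within $1/b$ of a fraction with denominator at most $1/\eps$. There are at most $\eps^{-2}$ such fractions modulo $1$. Each accounts for a proportion at most $2/b+1/n\le3/b$ of the points, and the claim follows.

The proportion of bad points is thus $O(X^{1/2}/b)$. We use \eqref{Unit} for these points and Step 2 for the others:
$$
\int_X^{2X}\av{e^{-cQ(x,\cdot)}}\frac{dx}{x^2}\lesssim\frac{e^{-cc_1b}}X+\frac{X^{1/2}}b\cdot\frac1{X\sqrt b}.
$$
Summing over $X$ proves \eqref{QInt}.
\end{proof}

\section{Low frequencies}\label{S6}

With only two moments we cannot expand $\Lambda$ in cumulants, so we expand it in Dirichlet kernels. Let $\delta(y):=\EE\min(\eta^2,y^2\eta^4)$. This function increases with $|y|$, and
$$
y^2\lesssim\delta(y)\le1\quad(|y|\le1),\qquad\delta(2y)\le4\delta(y),\qquad\delta(y)\le(1+by^2)\,\delta_b.
$$
By the last inequality, for fixed $\nu>1$, $\tau\ge0$ and $c>0$,
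\begin{equation}\label{Rule}
J\big[u^\nu\delta(u)^\tau e^{-cbu^2}\big]\lesssim b^{-\nu/2}\delta_b^\tau.
\end{equation}

\begin{lemma}\label{Four}
For $0<u\le u_0$ we have $\Lambda=bf_0+\sum_{j\ge1}f_j\Delta_j$. The coefficients $f_j=f_j(u)$ are real for even $j$ and purely imaginary for odd $j$, and
$$
\sum_{j\ge1}j|f_j|\lesssim u^2\delta(u)^{1/2},\qquad|f_0|+\sum_{j\ {\rm even}}j|f_j|\lesssim u^2\delta(u).
$$
Moreover, if $\zeta:=2\eta\cos2\pi U$ with $U$ uniform on $[0,1]$ and independent of $\eta$, then
\begin{equation}\label{f0}
f_0=\EE\Big(\cos u\zeta-1+\frac{u^2\zeta^2}2\Big)-\frac34u^4+O\big(u^4\delta(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $|y|\le2u_0$ and $\ell_0(y):=\psi(y)-1+y^2/2$. Then $\ell_0''(y)=\EE\,\eta^2(1-e^{iy\eta})$. Its real part is $O(\delta(y))$, and by the Cauchy--Schwarz inequality its modulus is $O(\delta(y)^{1/2})$. Since $\psi=1+O(y^2)$ and $\psi'=O(|y|)$,
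$$
\ell''=\psi''/\psi-(\psi'/\psi)^2+1=\ell_0''+O(y^2).
$$
Both $\ell$ and $\ell_0$ vanish at $0$ together with their first derivatives. So for $k=0,1,2$
\begin{equation}\label{ell}
|\ell^{(k)}(y)|\lesssim|y|^{2-k}\delta(y)^{1/2},\qquad|\re\ell^{(k)}(y)|\lesssim|y|^{2-k}\delta(y),
\end{equation}
and the same bounds hold for $\ell_0$.

Expand the even $C^2$ function $f(x):=\ell(2u\cos2\pi x)$ as $f_0+2\sum_{j\ge1}f_j\cos2\pi jx$. Summing over $x=kt$ gives the series for $\Lambda$. Since $f(x+\frac12)=\overline{f(x)}$, the terms with even $j$ add up to $\re f$, and those with odd $j$ add up to $i\,{\rm Im}f$. The Cauchy--Schwarz inequality and Parseval's identity give $\sum j|f_j|\lesssim\sup|f''|$, and likewise for $\re f$. The stated bounds now follow from \eqref{ell}.

Finally, $\ell=\ell_0-\frac12(\ell_0-y^2/2)^2+O(y^6)$, so $\re\ell=\re\ell_0-y^4/8+O(y^4\delta(y))$. Setting $y=2u\cos2\pi x$ and integrating over $x$ gives \eqref{f0}.
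\end{proof}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Low}}]
(i) By the choice of $u_0$ we have $|\Lambda|\le u^2v/4$, so
$$
|\Gamma(e^\Lambda-1-\Lambda)|\le|\Lambda|^2e^{-u^2v/4}\le|\Lambda|^2e^{-bu^2/8}.
$$
Lemmas \ref{Dir}(ii) and \ref{Four} and Minkowski's inequality give $\av{|\Lambda|^2}\lesssim b^2u^4\delta(u)^2+bu^4\delta(u)$. By \eqref{Rule} the contribution is $O(\delta_b^2+\delta_b/b)=O(\delta_b^2)$.

(ii) The main term of $\av{\Gamma\Lambda}$ is $bf_0e^{-bu^2}$. With $s=\sqrt{2b}$, identity \eqref{Abs} applied to $x+sZ$ and to $sZ$ shows that
$$
\frac2\pi\int_0^\infty\Big(\cos ux-1+\frac{u^2x^2}2\Big)e^{-bu^2}\frac{du}{u^2}=sH(x/s).
$$
Also $\int_0^\infty u^2e^{-bu^2}du=\frac{\sqrt\pi}4b^{-3/2}$. We insert \eqref{f0} and extend the integrals of its explicit terms to infinity, with an exponentially small error. The result is
$$
J\big[bf_0e^{-bu^2}\big]=T_b-\frac3{8\sqrt\pi\,b}+O(\delta_b/b).
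$$
It remains to bound $J[W]$, where
$$
W:=bf_0\big(\re\av\Gamma-e^{-bu^2}\big)+\re\sum_{j\ge1}f_j\av{\Gamma\Delta_j}.
$$
Put $E:=e^{-bu^2/4}$. Since $v\ge b/2$, Taylor's formula gives
\begin{equation}\label{Exp}
e^{-u^2v/2}=e^{-bu^2}+O(u^2|\Delta_2|E),\qquad e^{-u^2v/2}=e^{-bu^2}\Big(1-\frac{u^2\Delta_2}2\Big)+O(u^4\Delta_2^2E).
\end{equation}
By \eqref{Mono}, $\av{1-\cos ua\Delta_1}\lesssim\av{\min(1,u^2/\|t\|^2)}\lesssim u+1/b$. Together with \eqref{Exp} this gives
$$
|\re\av\Gamma-e^{-bu^2}|\lesssim(u+1/b+u^2\sqrt b)E.
$$
Also $|\av{\Gamma\Delta_j}|\le\av{|\Delta_j|}E\lesssim jE\ln b$. By Lemma \ref{Four}, \eqref{Rule} and Young's inequality,
$$
|J[W]|\lesssim\frac{\delta_b}{\sqrt b}+\delta_b^{1/2}\,\frac{\ln b}b\lesssim\delta_b^2+\frac1b+\Big(\frac{\ln b}b\Big)^{4/3}\lesssim\delta_b^2+\frac1b.
$$
If $a=0$ then $\Gamma$ is real, so only even $j$ contribute to $W$. In this case \eqref{Exp} and Lemma \ref{Dir}(ii) give
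$$
|\av\Gamma-e^{-bu^2}|\lesssim bu^4E,\qquad|\av{\Gamma\Delta_j}|\lesssim\big(j+u^2\av{|\Delta_2\Delta_j|}\big)E\lesssim j(1+bu^2)E.
$$
Hence $|W|\lesssim u^2\delta(u)(1+bu^2+b^2u^4)E$, and $|J[W]|\lesssim\delta_b/b\lesssim\delta_b^2$.
\end{proof}

\section{The mean correction}\label{S7}

We evaluate $\Psi$ with the Fourier series that Szeg\H o \cite{Sz} used for the Lebesgue constants:
\begin{equation}\label{Sin}
|\sin\pi x|=\frac8\pi\sum_{j\ge1}\frac{\sin^2\pi jx}{4j^2-1},\qquad\text{where}\quad\sum_{j\ge1}\frac1{4j^2-1}=\frac12.
\end{equation}

\begin{lemma}\label{Psi}
Let $0<\alpha\le1$ and $\rho:=R\alpha\ge2$. Then, with absolute implied constants,
\begin{align}
\Psi(\alpha,R)&=\frac8{\pi^2}\sum_{j\ge1}\frac{\ln(1+R\|j\alpha\|)}{4j^2-1}+O(1),\label{Psi1}\\
\Psi(\alpha,R)&=\frac2{\pi^2}\Big(\ln\frac{\rho^2}2+C_0\Big)+O\Big(\frac1\rho+\alpha\ln\rho\Big).\label{Psi2}
\end{align}
\end{lemma}
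\begin{proof}
Using $h(x)=|x|+O(1)$ for $|r|\le R$ and $h(x)\le x^2$ for $|r|>R$, we get
$$
\Psi=\frac2\pi\sum_{1\le r\le R}\frac{|\sin\pi\alpha r|}r+O(1).
$$
Uniformly in $x$ we have $\sum_{1\le r\le R}\frac{\sin^2\pi rx}r=\frac12\ln(1+R\|x\|)+O(1)$. Indeed, the terms with $r\le1/\|x\|$ contribute $O(1)$. In the others write $\sin^2\pi rx=\frac12-\frac12\cos2\pi rx$, and the cosines contribute $O(1)$ by partial summation. Now \eqref{Sin} gives \eqref{Psi1}.

For \eqref{Psi2}, note that $\Psi$ is a Riemann sum with step $\alpha$ for $F(x):=h(\rho\sinc x)/\rho$. Since $|F'(x)|\lesssim\min(1,\rho/|x|)\min(1,1/|x|)$, the total variation of $F$ is $O(\ln\rho)$. Therefore $\Psi=\int_\R F+O(\alpha\ln\rho)$.

Let $N:=\lceil\rho\rceil$. For $x>0$ put
$$
P(x,\theta):=h\Big(\frac{B(\theta)}x\Big)-\frac{B(\theta)}x\,\one_{\{x\le N\}},\qquad B(\theta):=\frac\rho\pi|\sin\pi\theta|,
$$
so that
$$
\int_\R F=2\int_0^N|\sinc x|\,dx+\frac2\rho\int_0^\infty P(x,x)\,dx.
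$$
By \eqref{Sin} and $\int_0^y\frac{1-\cos x}x\,dx=\ln y+\gamma+O(1/y)$, the first term equals
\begin{equation}\label{First}
\frac4{\pi^2}\Big(\ln(2\pi N)+\gamma+2\sum_{j\ge1}\frac{\ln j}{4j^2-1}\Big)+O(1/\rho).
\end{equation}
For fixed $\theta$ the function $P(\cdot,\theta)$ is bounded by $1$ in absolute value, and it is monotone on each of $(0,N]$ and $(N,\infty)$. Its total variation is therefore $O(1)$, and
$$
\int_0^\infty P(x,x)\,dx=\int_0^1\sum_{l\ge0}P(l+\theta,\theta)\,d\theta=\int_0^1\!\!\int_0^\infty P(x,\theta)\,dx\,d\theta+O(1).
$$
Two integrations by parts give $\int_0^Lh(y)y^{-2}dy=\ln L-1-\EE\ln|Z|+o(1)$ as $L\to\infty$, and $\EE\ln|Z|=-\frac12(\gamma+\ln2)$. The substitution $y=B/x$ then yields
$$
\int_0^\infty P(x,\theta)\,dx=B\Big(\ln\frac BN-1+\frac{\gamma+\ln2}2\Big).
$$
Since $\int_0^1\sin\pi\theta\,\ln\sin\pi\theta\,d\theta=\frac2\pi(\ln2-1)$, the second term of $\int_\R F$ equals
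$$
\frac4{\pi^2}\Big(\ln\frac\rho{\pi N}+\frac32\ln2+\frac\gamma2-2\Big)+O(1/\rho).
$$
Adding \eqref{First} proves \eqref{Psi2}.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem \ref{Rate}}]
If $a\neq0$ then $\rho=R\alpha=|a|m/\sqrt{2b}\to\infty$, so Lemma \ref{Psi} applies.

(i) Here $\delta_b=o(b^{-1/2})$, and \eqref{MainA} gives $\sqrt b\,(e_{n,b}-2/\sqrt\pi)=|a|\Psi+o(1)$. Thus \eqref{Psi1} implies \eqref{Arith}. Since $R\|\alpha\|=|a|\min(m,n-m)/\sqrt{2b}$, for \eqref{Order} it suffices to show that
$$
\Psi\asymp\ln(2+R\|\alpha\|).
$$
The upper bound follows from \eqref{Psi1} and $\|j\alpha\|\le j\|\alpha\|$. The term $j=1$ gives the lower bound once $R\|\alpha\|$ exceeds a suitable absolute constant. Otherwise $\alpha>\frac12$ for large $b$, because $R\alpha\to\infty$. In that case the term $r=0$ of $\Psi$ gives $\Psi\ge h(R\alpha)/R\ge\alpha-1/R\ge\frac14$.

(ii) Combine \eqref{MainA} and \eqref{Psi2}, using $\rho^2/2=a^2b\,(1+O(1/b))$.

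(iii) For $a\ne0$ we have just seen that $\Psi=O(\ln b)$. So for every $a$ Theorem \ref{Main} gives
$$
e_{n,b}-\frac2{\sqrt\pi}=-(1+o(1))\,T_b+O\Big(\frac{\ln b}{\sqrt b}\Big).
$$
Hence \eqref{Kosh} is equivalent to $\delta_b=O(\ln b/\sqrt b)$. This is equivalent to the tail condition, because
$$
b\,\P\{|\eta|>\sqrt b\}\le\delta_b=\frac4b\int_0^{\sqrt b}x^3\,\P\{|\eta|>x\}\,dx+2\int_{\sqrt b}^\infty x\,\P\{|\eta|>x\}\,dx.
$$
\end{proof}

\section{Six moments and the lattice obstruction}\label{S8}

With six moments the linear term $\av{\Gamma\Lambda}$ can be integrated explicitly, and Lemma \ref{High} is used at full strength.

\begin{proof}[Proof of {\rm\bf Theorem \ref{Six}}]
(i) Now $\delta_b\asymp1/b$, so \eqref{Split} and Lemma \ref{Low}(i) give
$$
e_{n,b}=G_{n,b}-J[\av{\Gamma\Lambda}]+O(b^{-2}).
$$
Taylor's formula for $\ell$ gives $\Lambda=\sum_{j=3}^5K_j(iu)^j/j!+O(bu^6)$. Here $K_5=\kappa_5(10\Delta_1+5\Delta_3+\Delta_5)$, so $\av{|K_5|}\lesssim\ln b$. By \eqref{Rule} the term $j=5$ and the remainder contribute $O(b^{-5/2}\ln b+b^{-2})$. For $j=3,4$ we extend the integral to infinity, with an exponentially small error, and use
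$$
-\frac2\pi\int_0^\infty\re\big((iu)^j\,\Gamma\big)\frac{du}{u^2}=2v^{(1-j)/2}\varphi^{(j-2)}(z).
$$
This identity follows by differentiating $\frac2\pi\int_0^\infty e^{-u^2v/2}\cos u\mu\,du=2v^{-1/2}\varphi(\mu/\sqrt v)$ in $\mu$. Since $\varphi'=-z\varphi$ and $\varphi''=(z^2-1)\varphi$, we obtain \eqref{SixEq}.

(ii) We use the classical periodization of a characteristic function \cite{Fel}, and do not normalize the variance. Take a non-zero even $C^\infty$ function $f\ge0$ supported in $[-1,1]$, and put
$$
\psi_0:=\frac{f*f}{\int f^2},\qquad\psi_1(y):=\sum_{j\in\Z}\psi_0(y+2\pi j).
$$
Then $\psi_0$ is the characteristic function of an even Schwartz density $p_0$. By Poisson summation, $\psi_1$ is the characteristic function of the law with mass $p_0(k)$ at each $k\in\Z$. The two functions agree on $[-\pi,\pi]$, so the two laws have the same moments.

We have $\psi_1\ge\psi_0\ge0$ everywhere. So when we express the difference of the two values of $e_{n,b}$ by \eqref{Abs}, every angle and every frequency contributes a non-negative amount. Keep only $t=1$ and $|u-\pi|\le b^{-1/2}$, where $\psi_0(2u)=0$ and $\psi_1(2u)\ge1-2\s^2/b$. The difference is then at least
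$$
\frac2{\pi n\sqrt b}\int_{|u-\pi|\le b^{-1/2}}\psi_1(2u)^b\,\frac{du}{u^2}\gtrsim\frac1{nb}.
$$
\end{proof}

\begin{proof}[Proof of {\rm\bf Corollary \ref{Full}}]
Up to $O(n^{-1/2})$, the expected energy is the sum over $1\le r\le n$ of the expression averaged in \eqref{SixEq}. At $r=n$ we have $|z|=|a|\sqrt b$, and the summand is $2b|a|=|a|(n-d)$ up to an exponentially small error.

If $n\nmid jr$, then $\Delta_j(r/n)$ equals $-1$ for $d=1$ and $-1-(-1)^{jr}$ for $d=2$. Thus for $r<n$ we have $K_1=O(1)$ and $z=O(n^{-1/2})$, and the summand is
$$
\sqrt{\frac2\pi}\left(\sqrt{K_2}+\frac{K_1^2}{2\sqrt{K_2}}-\frac{K_4}{24K_2^{3/2}}\right)+O\Big(\frac{1+|K_3|}{n^{3/2}}\Big).
$$
We have $K_3=O(1)$ and $K_4=3\kappa n+O(1)$ for all but a bounded number of $r$, and both are $O(n)$ for the remaining $r$. Also $K_2=n-2d$, except that $K_2=2n-4$ at $r=n/2$, and $\sum_{r<n}K_1^2=d\,a^2n+O(1)$. So the errors add up to $O(n^{-1/2})$, and the last two terms in the bracket add up to $\big(\frac{d\,a^2}2-\frac\kappa8\big)\sqrt n+O(n^{-1/2})$. Finally,
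$$
\sum_{r<n}\sqrt{K_2}=(n-d)\sqrt{n-2d}+(d-1)\sqrt{2n-4}=n^{3/2}-\omega_d\sqrt n+O(n^{-1/2}).
$$
\end{proof}

\section{Conclusions and generalizations}\label{S9}

We expanded the expected trace norm of random band circulants under a variance assumption alone (Theorem \ref{Main}). For a non-zero mean and three moments we found the exact rate of convergence (Theorem \ref{Rate}). In that case \eqref{Arith} and \eqref{Narrow} show that
$$
\sup_{n>2b}\Big|e_{n,b}-\frac{2\s}{\sqrt\pi}\Big|=\frac{2|a|}{\pi^2}\,\frac{\ln b}{\sqrt b}+O\Big(\frac1{\sqrt b}\Big),
$$
so the best asymptotic constant in \eqref{Kosh} is $2|a|/\pi^2$. With six moments, the first four of them determine $e_{n,b}$ up to $O(b^{-2})$, and for $n\asymp b$ all the moments together do no better in general (Theorem \ref{Six}).

Some of this transfers to symmetric band Toeplitz matrices with first row $(0,\xi_1,\dots,\xi_b,0,\dots,0)$. If $\EE|\xi|^3<\infty$, their normalized expected energy differs from $e_{n,b}$ by at most $2(|a|+\s)b/n$ \cite[Theorem 3]{Kosh}. Under that assumption our expansions hold for them with an additional error $O(b/n)$. In particular, for $a\neq0$ and $b^{3/2}/n\to0$, formula \eqref{Narrow} holds for them with remainder $o(b^{-1/2})$. This comparison gives no asymptotics for Toeplitz matrices with $b\asymp n$.

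Two questions about circulants remain. We have not computed the term of order $b^{-2}$ for Bernoulli entries, which would give the next term of \eqref{AllCirc}. Also, the lower bound $c/(nb)$ in Theorem \ref{Six}(ii) weakens as $n/b$ grows, so moments may determine the expected energy of narrow band circulants beyond the order $b^{-2}$.

\end{document}
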